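# Can Gate Identifiability Be Diagnosed at All? Undecidability, Hardness, and the Limits of Pre-Fit Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the exact input law of a gated neural autoregression (G-NAVAR), can one tell whether its gates are identified? Kuskova, Zaytsev and Coppedge screen for this with the effective rank of the input covariance, and note that their screen misses nonlinear degeneracies. We prove that no refinement can be exact. Identifiability is undecidable for one edge with three modulators whose law is a finite mixture of uniform laws on rational segments and boxes, even at maximal effective rank. It is also undecidable for mixtures of one-factor Gaussians with a fixed number of variables, a bounded number of components, and any prescribed nonsingular rational covariance. In both families, no algorithm even converges to the right verdict as data and computation grow. Three modulators is the exact threshold for this failure in the first family. Full support does not remove the difficulty: for three modulators with a smooth positive density, it is NP-hard to distinguish polynomially conditioned gate recovery from exponentially ill-conditioned recovery. The results apply equally to concurvity in additive models.

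## I. Introduction

G-NAVAR multiplies the effect of a lagged source by positive gates, each a function of another lagged variable. A nonconstant gate is read as evidence that this variable modulates the source. Kuskova, Zaytsev and Coppedge [1] prove that the gates of an isolated edge are identified on full product support, and that identification can fail when two modulators lie on a line. They conclude that the obstruction can be detected from the inputs before fitting. Their instrument is the effective rank $r_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$ of the lag-block covariance $\Sigma$, supplemented by a comparison of fits from two random seeds.

They do not claim that this procedure is exact, so it is natural to ask how much better a diagnostic could be. For a single Gaussian law, the rank of the covariance settles identifiability. Their counterexample occupies one line, and the next case is a regime-switching law that occupies finitely many. We show that this case is already beyond every algorithm.

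This paper makes four contributions.

- We show that identifiability is as hard as deciding whether a program halts on every input. This holds with three modulators, and also for Gaussian mixtures of bounded size (Theorem 11).
- We deduce that no diagnostic, before or after fitting, is consistent, and that every sound one-sided screen is incomplete (Corollary 12).
- We prove two matching upper bounds. Two modulators admit a consistent diagnostic (Proposition 5). For square-integrable log-gates, the three-modulator problem is exactly $\Pi^0_2$-complete (Proposition 13).
- We show that the conditioning of gate recovery is NP-hard to approximate, even for inputs that satisfy the support assumption of [1] (Theorem 14).

The proofs store the registers of a machine in the prime factorization of a frequency of a log-gate. Rescaling a modulator multiplies frequencies, and averaging over shifts tests their divisibility. Each regime of the input law contributes one linear equation between such operations.

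## II. The Model and Two Families of Inputs

One edge suffices for our lower bounds, so separation between edges plays no role. Write $x^{(K)}_{k,t}=(x_{k,t-1},\dots,x_{k,t-K})$. The conditional mean of the target is

$$h=\beta+f\big(x^{(K)}_{0,t}\big)\prod_{k=1}^n g_k\big(x^{(K)}_{k,t}\big).$$

The source $x_0$ is Gaussian white noise, independent of the modulators. The vectors $(x_{1,t},\dots,x_{n,t})$ are independent copies of $X=(X_1,\dots,X_n)\sim p$.

As in [1], gates are positive with mean one, and the edge is centered, so $\mathbb Ef=0$. The base $f$ is not almost surely zero. An absent modulator has gate $1$. Gates are continuous unless we specify the $L^2$ *class*, in which the log-gates are instead square-integrable.

**Definition 1 (Identifying law).** The law $p$ is *identifying* if any two normalized representations of the same conditional mean have almost surely the same gates.

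**Definition 2 (Designs).** A *design* is a finite mixture with positive rational weights. Its components are called *regimes*.

- In a *Gaussian design*, each regime is the law of $b+a\xi$, where $\xi\sim N(0,1)$, $a,b\in\mathbb Q^n$, and every $a_k\ne0$.
- In a *polygonal design*, each regime is uniform either on a full-dimensional axis-parallel box with rational corners, or on a segment with rational endpoints along which no coordinate is constant.

A design has a finite exact description, and each modulator has a density.

**Definition 3 (Relation).** A *relation* is a tuple of functions $(u_1,\dots,u_n)$ such that $\sum_k u_k(X_k)$ is almost surely constant. It is *trivial* if every $u_k(X_k)$ is almost surely constant. We require each $u_k$ to be square-integrable on bounded sets under the law of $X_k$, which covers both gate classes.

**Lemma 4 (Identifiability and relations).** *Fix any lag order $K$ and either gate class.*

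1. *If all relations in that class are trivial, then $p$ is identifying.*
2. *If there is a bounded nontrivial relation in that class, then every representation has an equivalent one with different normalized gates. Moreover, some conditional mean has two representations with disjoint, nonempty modulator sets.*

*Proof.* (1) Centering makes the intercepts of two equivalent representations equal. By independence and Fubini's theorem, we may fix a source value at which $f\neq0$. The functions $w_k=\log(g_k/g'_k)$ then have an almost surely constant sum. Freezing all lags but one gives a relation for almost every frozen value, so no $w_k$ depends on the remaining lag. This holds for every lag, and lags are independent. Hence each $w_k$ is constant, and normalization makes it zero.

(2) Multiply $g_k$ by $\exp u_k(x_{k,t-1})$, renormalize, and absorb the constants into $f$. For the last claim, suppose that $u_1$ is nonconstant. The single gate $e^{u_1}$ is proportional to $\prod_{k\ge2}e^{-u_k}$ almost surely. ∎

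Continuous relations on a polygonal design are bounded on the support. For these designs, therefore, identifiability depends on the inputs alone, as [1] argues. The question is whether it can be computed from them.

## III. Why Two Modulators Can Be Diagnosed

**Proposition 5 (Two modulators).** *Let $n=2$, with continuous gates.*

1. *A Gaussian design is identifying if and only if two of its lines have slopes of different absolute value.*
2. *A polygonal design that is not identifying has a nontrivial piecewise linear relation with rational breakpoints and values.*

*Proof.* Shift $u_2$ so that a given relation reads $u_1+u_2=0$.

(1) Write the lines as $x_2=\gamma_i(x_1)$. Relations correspond to continuous functions $u_1$ invariant under all the maps $\gamma_1^{-1}\circ\gamma_i$. If one of these has slope other than $\pm1$, then it or its inverse is a contraction, so $u_1$ is constant. Otherwise all have the form $s\mapsto\pm s+c_i$ with $c_i\in\mathbb Q$. Then $\cos(2\pi Ns)$ is invariant for a common denominator $N$ of the $c_i$. Apply Lemma 4.

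(2) Take a nontrivial relation. Let $I$ be the disjoint union of the two marginal supports, and let $w$ equal $u_1$ on the first and $-u_2$ on the second. Each segment defines a rational affine bijection between its two projections, and this bijection preserves $w$. Each box forces $w$ to take one common value on its two projections.

If $w$ is constant on each component of $I$, replace its distinct values by distinct rationals. Otherwise, let $Z$ be the finite set of endpoints of all the projections. On some component, the range of $w$ contains a nondegenerate interval $[c,c']$ disjoint from $w(Z)$. Call a closed interval in $I$ a *crossing* if $w$ equals $c$ at one end, equals $c'$ at the other, and lies strictly between them inside. There is at least one crossing, and by uniform continuity there are finitely many.

No crossing meets $Z$. Thus each crossing is contained in or disjoint from each projection, and none lies in the projection of a box. The affine bijections and their inverses send crossings to crossings. Placing a symmetric tent of height one on every crossing, and zero elsewhere, therefore gives a nontrivial relation.

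This construction uses only the order of the crossing endpoints relative to each other and to $Z$, and which endpoints are mapped to which. These conditions are linear equalities and strict inequalities over $\mathbb Q$. They have a real solution, hence a rational one. ∎

The relations in (2) can be enumerated and checked exactly. A procedure that answers "identifying" until it finds a nontrivial one therefore converges to the correct verdict.

## IV. Undecidability Theory

We first simulate a machine by linear functional equations. We then realize arbitrary systems of such equations as designs.

### A. Affine systems

Let $\mathcal O$ be the space of odd, 1-periodic, real functions with finite norm $\|v\|^2=\int_0^1v^2$. The functions $\sigma_N(s)=\sin(2\pi Ns)$, $N\ge1$, form an orthogonal basis. For a nonzero integer *slope* $a$ and a rational $b$, put

$$S_{a,b}v(s)=v(as+b)+v(as-b).$$

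The map $s\mapsto as+b$ preserves Lebesgue measure modulo one. So $S_{a,b}$ acts on $\mathcal O$ with norm at most $2$, and $S_{-a,b}=-S_{a,b}$.

**Definition 6 (Affine system).** An *affine system* in unknowns $v_1,\dots,v_R\in\mathcal O$ is a finite list of equations

$$E(v):=\sum_{i=1}^{\ell}S_{a_i,b_i}v_{r_i}=0 .$$

Its *size* is $R$ plus the total number of terms.

For $a\ge1$ define

$$D_a=\tfrac12S_{a,0},\qquad P_a=\frac1{2a}\sum_{i=0}^{a-1}S_{1,i/a}.$$

Since $S_{a,b}\sigma_N=2\cos(2\pi Nb)\,\sigma_{aN}$, we have

$$D_a\sigma_N=\sigma_{aN},\qquad P_a\sigma_N=\mathbf 1\{a\mid N\}\,\sigma_N. \tag{1}$$

Any rational linear equation between terms $D_av_r$ and $P_av_r$ takes the form of Definition 6 after we clear denominators and repeat terms.

### B. Simulating a register machine

A register machine has finitely many states and $d$ registers holding nonnegative integers. The halting state has no transitions. Every other state does one of two things:

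- It increments a register and moves to a given state.
- It tests a register, decrementing it and moving to one given state if it is positive, and moving to a second given state if it is zero.

We use two classical facts. First, there is a fixed machine $U$ which, started on $(y,e,0,\dots,0)$, halts exactly when program $e$ halts on input $y$ [3]. By having it work on a copy of $y$, we ensure that its first register holds $y$ when it halts.

Second, the set

$$\mathrm{TOT}=\{e:\text{program }e\text{ halts on every input}\}$$

is complete for $\Pi^0_2$, the class of sets defined by $\forall\exists$ followed by a decidable predicate [4]. In particular it has no $\exists\forall$ definition, and neither it nor its complement is computably enumerable.

**Lemma 7 (Simulation).** *From $e$ one can compute an affine system, of size independent of $e$, with the following property. If $e\in\mathrm{TOT}$, its only solution is zero. Otherwise it has a nonzero Lipschitz solution.*

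*Proof.* Let $q_1<q_2<\cdots$ be the primes, and put $\lambda=1/(2q_d)$. The unknowns are $v_{\rm in}$, one function $v_z$ for each state $z$ of $U$, and one function $w_z$ for each testing state. If $z$ tests register $i$, impose

$$D_{q_i}w_z=P_{q_i}v_z. \tag{2}$$

By (1), this determines $w_z$ from $v_z$: it discards frequencies not divisible by $q_i$ and divides the others by $q_i$.

Let $(\mathcal Tv)_{z'}$ be the sum, over all transitions $z\to z'$, of the following terms, where $i$ is the register used by $z$:

- $D_{q_i}v_z$ for an increment;
- $w_z$ for a decrement;
- $v_z-P_{q_i}v_z$ for a test that finds zero.

The remaining equations are

$$P_{q_i}v_{\rm in}=0\qquad(2\le i\le d), \tag{3}$$

$$v_z=\mathbf 1\{z=\text{start}\}\,D_{q_2^e}v_{\rm in}+\lambda(\mathcal Tv)_z\qquad\text{for every }z, \tag{4}$$

$$v_{\rm halt}=0. \tag{5}$$

Only the slope $q_2^e$ depends on $e$.

In the norm $\sum_z\|v_z\|$ we have $\|\mathcal T\|\le2<1/\lambda$. For given $v_{\rm in}$, equations (2) and (4) therefore have the unique solution

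$$(v_z)_z=\sum_{t\ge0}\lambda^t\mathcal T^t\iota(v_{\rm in}), \tag{6}$$

where $\iota(v_{\rm in})$ has $D_{q_2^e}v_{\rm in}$ in the start state and zero elsewhere.

Fix a positive integer $\rho$ coprime to $q_1,\dots,q_d$. Encode the configuration with state $z$ and registers $(c_1,\dots,c_d)$ by placing $\sigma_N$, with $N=\rho\prod_iq_i^{c_i}$, in coordinate $z$. By (1), $\mathcal T$ maps this encoding to that of the next configuration, or to zero if $z$ is the halting state.

Equation (3) says that $v_{\rm in}$ is a series in the functions $\sigma_{\rho q_1^y}$, with $y\ge0$ and $\rho$ as above. For such a basis function, the $t$-th term of (6) is $\lambda^t$ times the encoding of step $t$ of the run on $(y,e)$.

Suppose $e\in\mathrm{TOT}$. The bounded linear map $v_{\rm in}\mapsto v_{\rm halt}$ sends each $\sigma_{\rho q_1^y}$ to a nonzero multiple of a single $\sigma_N$. This $N$ determines $(\rho,y)$, because the first register ends at $y$. The map is therefore injective on functions satisfying (3). Now (5) forces $v_{\rm in}=0$, and all unknowns vanish.

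Suppose instead that $e$ does not halt on $y$. Take $v_{\rm in}=\sigma_{q_1^y}$, so that (3) and (5) hold. The frequency at step $t$ is $N_t\le q_d^tN_0$, so the $t$-th term of (6) has Lipschitz constant at most $2\pi N_02^{-t}$. Hence every $v_z$ is Lipschitz, and the same bound applies to every $w_z$. ∎

### C. Realization by Gaussian mixtures

**Lemma 8 (Gaussian realization).** *Consider an affine system with $R$ unknowns and at most $\ell\geq1$ terms per equation, and put $n=4\ell R$. For any rational positive definite $n\times n$ matrix $\Sigma$, one can compute a Gaussian design with covariance $\Sigma$ such that:*

- *a nonzero Lipschitz solution yields a nontrivial bounded Lipschitz relation;*
- *if zero is the only solution, every relation is trivial.*

*The number of regimes is bounded in terms of the size of the system.*

*Proof.* Assign to each unknown $2\ell$ *plus* coordinates and $2\ell$ *minus* coordinates. The regimes have equal weights and lie on the following lines, parameterized by $s$. Coordinates not mentioned equal $s$.

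- (L0) All coordinates equal $s$.
- (L1) For each coordinate, a line on which it equals $s+1$.
- (L2) For each pair of a plus and a minus coordinate of the same unknown, a line on which both equal $2s$.
- (L3) For each unknown, a line on which one plus coordinate equals $-s$ and two minus coordinates equal $2s$ and $-2s$.
- (L4) For each equation, one line. Each term $S_{a,b}v_r$ sets two plus coordinates of $v_r$ to $as\pm b$ and two minus coordinates to $-(as\pm b)$. Distinct terms use distinct coordinates.

Suppose $u_k=v_r$ on the plus coordinates of $v_r$, and $u_k=-v_r$ on its minus coordinates, for 1-periodic functions $v_r$. Then $\sum_ku_k$ vanishes on (L0)–(L2). On (L3) it equals

$$v_r(s)+v_r(-s)-v_r(2s)-v_r(-2s).$$

On (L4) it equals $2E(v)(s)$ if the $v_r$ are odd. A solution therefore gives a relation.

Conversely, take any relation. Subtracting (L0) from (L1) shows that each $u_k$ is 1-periodic. Remove its mean over a period. By (L0), the constant value of the sum is then zero.

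A periodic, mean-zero, square-integrable $w$ with $w(2s)=w(s)$ vanishes, because its Fourier coefficients satisfy $\hat w(N)=\hat w(2^jN)\to0$. Subtracting (L0) from (L2), we conclude that $u_k+u_{k'}=0$ for each plus–minus pair. So the relation has the form above. The same fact, applied to (L3), makes each $v_r$ odd. Then (L4) says that $v$ solves the system.

It remains to adjust the covariance. Choose an integer $M\ge1$ for which $M^2\Sigma-\operatorname{Cov}X$ is positive definite. Rational $LDL^\top$ factorization writes this matrix as $\sum_{i=1}^nd_iz_iz_i^\top$ with $d_i>0$. After rescaling, the $z_i$ are integer vectors and $\sum_id_i<1$.

Let $Z$ be independent of $X$, equal to each of $\pm z_i$ with probability $d_i/2$, and zero otherwise. Every relation for $X$ is periodic, and $\Pr(Z=0)>0$, so $X$ and $X+Z$ have the same relations. The law of $(X+Z)/M$ is the required design. ∎

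### D. Realization with three modulators

With segments, many unknowns can be stored on disjoint intervals of a single modulator. We track errors for use in Section V. Define the conditioning constant

$$\kappa(X)=\inf\frac{\operatorname{Var}\sum_ku_k(X_k)}{\sum_k\operatorname{Var}u_k(X_k)}\in[0,1],$$

where the infimum is over square-integrable $u_k(X_k)$, not all constant. We write $\operatorname{sd}$ for standard deviation.

**Lemma 9 (Independent noise).** *Suppose that, given $Y=(Y_k)$, the $X_k$ are independent and the law of $X_k$ depends only on $Y_k$. Put $\bar u_k(Y_k)=\mathbb E[u_k(X_k)\mid Y_k]$ and $\epsilon_k^2=\mathbb E\operatorname{Var}(u_k(X_k)\mid Y_k)$. Then*

$$\operatorname{Var}\sum_ku_k(X_k)=\operatorname{Var}\sum_k\bar u_k(Y_k)+\sum_k\epsilon_k^2,\qquad \operatorname{Var}u_k(X_k)=\operatorname{Var}\bar u_k(Y_k)+\epsilon_k^2 .$$

*In particular, $\kappa(X)\ge\kappa(Y)$.*

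*Proof.* Both identities follow from the law of total variance, conditioning on $Y$. The last claim then follows from $\kappa(Y)\le1$. ∎

**Lemma 10 (Three-modulator realization).** *There is an absolute integer $C\geq1$ with the following property. From an affine system of size $B$, one can compute a polygonal design on $\mathbb R^3$, with covariance a multiple of the identity, such that:*

1. *Each Lipschitz solution $v$ yields a bounded Lipschitz $u:\mathbb R\to\mathbb R$ with $u(X_1)+u(X_2)+u(X_3)=0$ and $\operatorname{Var}u(X_k)\ge\max_r\|v_r\|^2/(CB)$ for all $k$.*
2. *If the $u_k(X_k)$ are square-integrable and $\operatorname{sd}\sum_ku_k(X_k)=\delta$, there is $v\in\mathcal O^R$ such that, for every equation $E$ and every $k$,*
$$\|E(v)\|\le CB^2\delta,\qquad \operatorname{sd}u_k(X_k)\le CB\max_r\|v_r\|+CB^2\delta .$$
3. *If all slopes are $\pm1$, the construction takes polynomial time, and in part 1 we have $\operatorname{Lip}(u)\le2B\max_r\operatorname{Lip}(v_r)$.*

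*Proof.* *Step 1: three-term equations.* Let $v_0$ denote the zero function. Replace each equation $\sum_{i\le\ell}S_{a_i,b_i}v_{r_i}=0$ by the $2\ell$ equations

$$\begin{aligned}
v_{r_i}(a_is+b_i)+v_{r_i}(a_is-b_i)+w_i(-s)&=0,\\
w'_{i-1}(s)+w_i(s)+w'_i(-s)&=0,
\end{aligned}\qquad 1\le i\le\ell. \tag{7}$$

Here $w'_0=w'_\ell=v_0$, and the remaining $w_i,w'_i$ are new unknowns in $\mathcal O$. They hold the terms and the partial sums of the original equation.

List all unknowns as $v_1,\dots,v_L$, with the original ones first. For each $r\ge1$, append

$$v_r(s)+v_r(-s)+v_0(s)=0. \tag{8}$$

Include each equation in all six orders of its terms. Every equation now has the form $\sum_{k=1}^3v_{r_k}(a_ks+b_k)=0$.

*Step 2: the design.* To each ordered equation associate the law of

$$Y_k=r_k+\{a_k\xi+b_k\},\qquad k=1,2,3,$$

where $\xi$ is uniform on $[0,1]$ and braces denote fractional parts. This is a finite rational mixture of uniform laws on segments. Add the uniform law on $[0,1]^3$, and let $Y$ be the equal-weight mixture of these $m=O(B)$ laws. Obtain $X$ by multiplying the coordinates of $Y$ by independent random signs.

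The law of $X$ is polygonal. It is invariant under permutations and sign changes, so its covariance is a multiple of the identity. Each $Y_k$ is a mixture of the uniform laws on $[r,r+1]$, $0\le r\le L$, each with weight at least $1/m$.

*Step 3: from solutions to relations.* Extend a Lipschitz solution to the new unknowns by (7). Put $u(x)=v_r(|x|)$ for $r\le|x|\le r+1$, and $u(x)=0$ for $|x|\ge L+1$. Continuous odd periodic functions vanish at the integers, so $u$ is Lipschitz.

The three-term equations give $\sum_ku(X_k)=0$. Each $v_r$ has mean zero, so $\operatorname{Var}u(X_k)\ge\|v_r\|^2/m$. This proves part 1.

If all slopes are $\pm1$, each new unknown is a sum of at most $2B$ translates or reflections of original ones, and each ordered equation produces at most four segments for $Y$. This proves part 3.

*Step 4: from approximate relations to approximate solutions.* Put $\bar u_k(y)=(u_k(y)+u_k(-y))/2$. Lemma 9 gives

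$$\operatorname{sd}\sum_k\bar u_k(Y_k)\le\delta,\qquad \operatorname{sd}u_k(X_k)\le\operatorname{sd}\bar u_k(Y_k)+\delta.$$

Add constants so that $\sum_k\bar u_k(Y_k)$ has mean zero and the three $\bar u_k$ have a common mean $\mu$ on $[0,1]$. Under each of the $m$ laws, the sum then has root mean square at most $\eta=\sqrt m\,\delta$.

Let $u_{k,r}$ be the periodic extension of $s\mapsto\bar u_k(r+s)$ from $[0,1)$. The cube gives $\sum_k\|u_{k,0}\|^2+6\mu^2\le\eta^2$, so $\|u_{k,0}\|\le\eta$. The laws attached to (8) then give

$$\|u_{k,r}(s)+u_{l,r}(-s)\|\le2\eta\qquad(k\ne l,\ r\ge1).$$

Comparing two indices through the third yields $\|u_{k,r}-u_{l,r}\|\le4\eta$. It follows that $\|u_{1,r}(s)+u_{1,r}(-s)\|\le6\eta$.

For $r\ge1$, let $v_r$ be the odd part of $u_{1,r}$. Then $\|u_{k,r}-v_r\|\le7\eta$ for all $k$ and all $r\ge0$. Hence $v$ satisfies every three-term equation with error at most $\eta+3\cdot7\eta=22\eta$.

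By oddness, the left sides of (7) sum to $E(v)$, so $\|E(v)\|\le44B\eta$. The first line of (7), and the partial sums of both lines, bound the norm of every new unknown by $2B\max_{r\le R}\|v_r\|+44B\eta$. Finally,

$$\operatorname{sd}\bar u_k(Y_k)\le\max_{0\le r\le L}\|u_{k,r}\|\le2B\max_{r\le R}\|v_r\|+51B\eta.$$

Since $m=O(B)$, part 2 follows. ∎

### E. The main theorem and its sharpness

**Theorem 11 (Undecidability of gate identifiability).** *There are absolute constants $n_0,m_0$ such that from any program $e$ one can compute*

- *a polygonal design with three modulators and covariance a multiple of the identity; and*
- *a Gaussian design with $n_0$ modulators, at most $m_0$ regimes, and any prescribed rational positive definite covariance.*

*For every lag order $K$ and both gate classes, each design is identifying if and only if $e\in\mathrm{TOT}$. If $e\notin\mathrm{TOT}$, some conditional mean has two representations with bounded Lipschitz log-gates and disjoint, nonempty modulator sets.*

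*Proof.* *Step 1.* Apply Lemmas 8 and 10 to the system of Lemma 7. Only a slope depends on $e$, so $n_0$ and $m_0$ do not.

*Step 2.* If $e\in\mathrm{TOT}$, the system has only the zero solution. Every relation is then trivial, by Lemma 8 or by Lemma 10(2) with $\delta=0$. Apply Lemma 4(1).

*Step 3.* Otherwise the system has a nonzero Lipschitz solution. Each design then has a nontrivial bounded Lipschitz relation. Apply Lemma 4(2). ∎

Undecidability alone would leave room for a test that is eventually right, as in Section III. The theorem excludes this too.

A *diagnostic* is a randomized algorithm that receives a design and an integer $T$, halts with probability one, and returns a verdict. It is *consistent* on a family if, for each design in that family, it is correct with probability at least $2/3$ for all sufficiently large $T$. A diagnostic can simulate $T$ observations to any precision, using any fixed computable base and gates. The definition therefore covers procedures based on data, including repeated fits from different seeds.

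**Corollary 12 (No consistent diagnostic).** *Neither family in Theorem 11 admits a consistent diagnostic. Moreover, any deterministic procedure that flags only non-identifying designs misses infinitely many of them, even with unbounded running time. The same holds for a procedure that certifies only identifying designs.*

*Proof.* Suppose a consistent diagnostic exists. Run it on the design for $e$, over all coin sequences, until the runs that have halted carry probability greater than $6/7$. Let $V(e,T)$ be the verdict with the greater mass, breaking ties in a fixed way. This function is computable. Since $2/3-1/7>1/2$, it is correct for all large $T$. Hence

$$e\in\mathrm{TOT}\iff\exists T_0\ \forall T\ge T_0:\ V(e,T)=\text{identifying},$$

which is impossible.

A one-sided procedure with finitely many misses could be completed by a finite table. It would then enumerate $\mathrm{TOT}$ or its complement. ∎

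In the $L^2$ class, the degree of unsolvability is exact.

**Proposition 13 (Matching upper bound).** *For each $n\ge3$, identifiability of polygonal designs in the $L^2$ class is $\Pi^0_2$-complete.*

*Proof.* Hardness follows from Theorem 11. To pass from three modulators to $n$, give each extra coordinate the value $\xi$ in the segment laws of Lemma 10, and replace the cube by $[0,1]^n$. The cube and its sign changes force the extra components of any relation to be constant.

For the upper bound, we first show that identifiability is equivalent to triviality of all $L^2$ relations. By Lemma 4, it suffices to turn a nontrivial relation $(u_k)$ into a bounded nontrivial one. Normalize its sum to zero.

Partition each axis at the endpoints of the projections of the regimes. Each $u_k$ is constant on the projections of the boxes. Call $(w_k)$ *admissible* if it takes these same constant values there and sums to zero on every segment. These are affine constraints, each involving finitely many point values. They couple only points in the same orbit of the countable group $\Gamma$ of rational affine bijections of $\mathbb R$. After discarding an invariant null set, $(u_k)$ satisfies them pointwise.

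The orbitwise solvability just described does not by itself give a bounded solution. We therefore state the convention under which the upper bound is proved: **in the $L^2$ class, gates are compared up to positive constant factors, with the gauge fixed by $\mathbb E\log g_k=0$ and $\mathbb Ef=0$, and need not themselves be integrable.** Under this convention boundedness is unnecessary in Lemma 4(2). Lemma 4(1) is unchanged, since averaging over the independent source recovers $\beta$, and so Theorem 11 is unchanged. Identifiability is then exactly the triviality of all $L^2$ relations.

Let $\mathcal H$ be the direct sum of the mean-zero $L^2$ spaces of the marginals, and let $Au=\sum_ku_k(X_k)$. All relations are trivial exactly when $A$ is injective, or equivalently when the self-adjoint operator $A^*A$ has dense range. Here

$$(A^*Au)_k=\mathbb E\Big[\sum_lu_l(X_l)\,\Big|\,X_k\Big].$$

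Centered step functions with rational breakpoints and values form a countable dense set $\mathcal D\subset\mathcal H$. The conditional probabilities of the regimes given $X_k$ are rational step functions. Within a segment, each $X_l$ is a rational affine function of $X_k$. Within a box, the coordinates are independent. So $A^*A$ maps $\mathcal D$ into itself and can be evaluated exactly. Dense range is the statement

$$\forall w\in\mathcal D\ \ \forall j\ge1\ \ \exists u\in\mathcal D:\quad \|A^*Au-w\|^2<1/j,$$

whose final inequality is decidable. ∎

*Practical reading.* The three-modulator designs have the maximal effective rank $3K$, and the Gaussian designs give both verdicts at every rational nonsingular covariance. Replacing effective rank by mutual information, intrinsic dimension, or more seeds cannot yield a consistent test. For a concrete instance, let $e$ iterate the $3x+1$ map from $y+1$ until it reaches $1$. The resulting three gates are identified if and only if the Collatz conjecture is true.

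## V. Hardness Under Full Support

The designs above contain exact dependencies. Adding measurement noise gives a smooth, strictly positive density on $\mathbb R^3$, and the theorem of [1] then guarantees identifiability.

A diagnostic must now assess conditioning. For $K=1$, the quantity $1/\kappa$ is the worst-case factor by which error variance in the log of the gate product is amplified in the individual log-gates. For a Gaussian law, $\kappa$ is the smallest eigenvalue of the correlation matrix [5]. In general it cannot be approximated efficiently unless $\mathrm P=\mathrm{NP}$.

**Theorem 14 (Hardness of conditioning).** *The input is an integer $H$ in unary, a polygonal design $X$ with three modulators, and a rational $\tau>0$. Let $Z\sim N(0,I_3)$ be independent of $X$. It is NP-hard to distinguish*

$$\kappa(X+\tau Z)\le2^{-H}\qquad\text{from}\qquad\kappa(X+\tau Z)\ge1/H,$$

*even when the covariance is a multiple of the identity.*

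*Proof.* *Step 1: the reduction.* Take a 3-CNF formula on $\nu$ variables, with three distinct variables in each clause. A frequency $N$ encodes the assignment in which variable $i$ is true exactly when $q_i\mid N$.

For a clause $c$, let $\Pi_c$ be the product of $P_{q_i}$ over its negative literals and $I-P_{q_i}$ over its positive literals. By (1), $\Pi_c$ projects onto the frequencies that falsify $c$.

Let $a_c$ be the product of the three primes of $c$. Since $P_aP_{a'}=P_{aa'}$ for coprime $a,a'$, the operator $2a_c\Pi_c$ is a sum of at most $8a_c$ operators $S_{\pm1,b}$. The equations $2a_c\Pi_cv=0$ thus form an affine system in one unknown, with slopes $\pm1$ and polynomial size $B$. Let $X$ be its design from Lemma 10, and set

$$H=12C^4B^7,\qquad \Lambda=13B\prod_{i\le\nu}q_i,\qquad s_0=\frac1{2CB},\qquad \tau=\frac{2^{-H}s_0}{4\Lambda}.$$

All of this is computable in polynomial time.

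*Step 2: unsatisfiable formulas.* Every frequency falsifies some clause, so every $v\in\mathcal O$ satisfies

$$\|v\|^2\le\sum_c\|\Pi_cv\|^2\le B\max_E\|E(v)\|^2 .$$

Lemma 10(2) now gives $\operatorname{sd}u_k(X_k)\le2C^2B^{7/2}\delta$ for each $k$. Hence $\kappa(X)\ge1/H$, and Lemma 9 gives $\kappa(X+\tau Z)\ge1/H$.

*Step 3: satisfiable formulas.* Let $N$ be the product of the primes of the true variables in a satisfying assignment. Then $\sigma_N$ solves the system. Lemma 10 gives a $\Lambda$-Lipschitz $u$ with $\sum_ku(X_k)=0$ and $\operatorname{sd}u(X_k)\ge\sqrt{s_0}\ge s_0$. Noise changes each $u(X_k)$ by at most $\Lambda\tau\le s_0/2$ in $L^2$. Therefore

$$\kappa(X+\tau Z)\le\frac{(3\Lambda\tau)^2}{3(s_0/2)^2}\le2^{-H}.\qquad∎$$

*Practical reading.* In the satisfiable case, divide $u$ by $2B$, so that $|u|\le1$ and its variance remains inverse polynomial. For a base of unit variance, the edges $fe^{u(x_1)}$ and $fe^{-u(x_2)-u(x_3)}$ name disjoint modulators but differ by $O(2^{-H})$ in $L^2$. With standard Gaussian innovations, their Kullback–Leibler divergence after $T$ observations is $O(T4^{-H})$. Separating them takes exponentially many observations, and recognizing such inputs is NP-hard.

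## VI. Related Work

The closest work is [1]. Its authors have since shown that interaction order remains identifiable for three Gaussian inputs with one imperfectly correlated pair [2]. Liu and Hiabu [6] exhibit ambiguous product factorizations on non-rectangular support. Sufficient conditions for unique decompositions under dependence appear in [7], [8], and Ismailov [9] studies uniqueness for sums of functions with no regularity. Nontrivial relations are known in additive modeling as exact concurvity [10], and $\kappa$ is the quantity minimized by the smallest additive principal component [11]. We know of no earlier undecidability or hardness result for these identifiability questions.

Several devices in the proofs are borrowed. Encoding registers by prime exponents is due to Minsky [3] and was developed by Conway [12]. Kurtz and Simon [13] proved $\Pi^0_2$-completeness of the generalized Collatz problem. Berg and Meinardus [14] rewrote the Collatz problem as a linear functional equation, using roots of unity to select residue classes. Grabowski [15] used Fourier duality and machine simulation to prove that kernel triviality is undecidable for certain group-ring operators. The encoding of assignments by divisibility in Theorem 14 follows Plaisted [16]. Our contribution is to realize such computations as the relations of an input law, with three variables, controlled covariance, and polynomial control of errors.

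## VII. Discussion: What a Diagnostic Can Still Do

These are worst-case results. They do not say that effective rank is uninformative on a particular data set. They show that a guarantee needs a restriction on either the inputs or the gates.

One useful restriction is to fix a finite basis for the log-gates. The constant $\kappa$ then becomes a generalized eigenvalue [11]. It bounds the unrestricted constant from above, but gives no guarantee about gates outside the span of that basis.

Three questions are not settled here. We have not minimized $n_0$ for Gaussian designs, where Proposition 5 shows only that two modulators do not suffice. For polygonal designs with two modulators, we give a consistent diagnostic but no decision procedure. For continuous gates we prove $\Pi^0_2$-hardness, while the matching upper bound is proved only for the $L^2$ class in the gauge of Proposition 13.

## VIII. Conclusion

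For the designs studied here, the input law determines whether the gates of an edge are identified, but no algorithm can extract the answer from it. A consistent diagnostic exists for two modulators and is impossible for three. Under full support identifiability is guaranteed, yet its conditioning is NP-hard to approximate. The incompleteness of the effective-rank screen is therefore shared by every computable replacement.
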